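\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Short proofs for the Tucker tensor summation of potentials
on 3D lattices with defects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give short, self-contained proofs of the two theorems behind the Tucker
summation method of Khoromskaia and Khoromskij. The first says that summation over
a complete uniform $L\times L\times L$ lattice does not increase the canonical or
Tucker rank of the reference tensor. It follows from one application of the
distributive law, and a running sum lowers the cost per directional vector of
length $N$ from $O(LN)$ to $O(N)$. The second bounds the error of the reduced
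higher-order SVD of a sum of orthogonal Tucker tensors, which represents a lattice
with defects. We derive it from one factorization and two elementary inequalities.
The argument also gives more: only the first discarded singular value of each side
matrix enters the bound, instead of the whole tail, and the constant is optimal.
The relative error bound follows under the original stability condition.
\end{abstract}

\section{Introduction}

Sums of long-range potentials over large finite lattices occur in the modeling of
crystals and molecular clusters. Methods that visit every source of an
$L\times L\times L$ lattice need at least $L^3$ operations. The grid-based approach
of Khoromskaia and Khoromskij \cite{KK-lattice} avoids this by representing the
kernel as a low-rank canonical tensor and summing its shifted directional vectors.

In \cite{KK} the approach was extended to the Tucker format and to lattices with
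defects. That paper has two theorems of its own, and we prove both.
Theorem~3.2 of \cite{KK} gives the rank and the cost of the sum over a perfect
lattice. Theorem~4.3 of \cite{KK} (Tucker-Sum-to-Tucker) controls the rank
reduction that is needed once the defects have been added. The reduction uses the
reduced higher-order SVD (RHOSVD) of \cite{KK-multigrid}.

The proofs of the first theorem in \cite{KK-lattice,KK}, and of its weighted
version in \cite{KK-prospects}, expand the reference tensor into rank-one terms and
merge them one direction after another. We use the same separability of shifts,
but sum the shift matrices before applying them. This treats both formats in one
line. The lower cost comes from the classical running sum of signal and image
processing, see \cite{McDonnell}.

The larger simplification concerns the second theorem. In \cite{KK} it is obtained
by analogy with the canonical case \cite{KK-multigrid}. The simplest complete proof
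of that case known to us is in \cite[Theorem~2.3]{KK-RHOSVD}. There the error is
telescoped over the modes, and each difference is expanded into rank-one terms
through the entries of the right singular vectors. Two triangle inequalities, a
bound for the truncated columns, the Cauchy--Schwarz inequality and the
orthonormality of the right singular vectors then give the result. Our proof needs
none of these steps. It rests on the observation that, in each mode, the whole sum
is the concatenated side matrix applied to a single tensor whose norm is known
exactly. Moreover, the factor
\[
 \sum_{\ell=1}^d\Big(\sum_{k>r_\ell}\sigma_{\ell,k}^2\Big)^{1/2}
 \qquad\text{is replaced by}\qquad
 \Big(\sum_{\ell=1}^d\sigma_{\ell,r_\ell+1}^2\Big)^{1/2},
\]
where $\sigma_{\ell,k}$ are the singular values of the side matrices and $r_\ell$
are the truncation ranks. We are not aware of an earlier statement of this bound.

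The tools are standard. Counting the discarded coefficients mode by mode is the
argument of De Lathauwer, De Moor and Vandewalle for the truncated HOSVD
\cite[Property~10]{DDV}. Separate compression of the factor matrices also appears
in \cite{ST}, and estimates by spectral norms of non-orthogonal factors in
\cite[Theorem~1]{STZ}. The mode unfolding of a Tucker sum is written summand by
summand in \cite{Smith}, for the purpose of sketching. No result of these papers
is assumed below: we use only the SVD of a matrix.

Section~2 fixes the notation. Section~3 treats the perfect lattice and Section~4
the lattice with defects; the two are independent. The Appendix discusses the
constants and is not needed for the proofs.

\section{Tensor formats and contracted products}

For ${\bf X}\in\mathbb R^{n_1\times\cdots\times n_d}$ we write $\|{\bf X}\|$ for the
Euclidean (Frobenius) norm, and $\|M\|_2$ is the spectral norm of a matrix $M$.
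A mode-$\ell$ fiber of ${\bf X}$ is a vector obtained by fixing all indices but the
$\ell$-th. The contracted product ${\bf X}\times_\ell M$ replaces every such fiber
${\bf x}$ by $M{\bf x}$. It is bilinear, and products in different modes commute.
Arguing fiber by fiber, we have
\begin{align}
 ({\bf X}\times_\ell M)\times_\ell M'&={\bf X}\times_\ell(M'M),\label{eq:assoc}\\
 \|{\bf X}\times_\ell M\|&\le\|M\|_2\,\|{\bf X}\|,\label{eq:norm}\\
 \|{\bf X}\times_\ell M\|&=\|{\bf X}\|\quad\text{if } M^TM=I.\label{eq:iso}
\end{align}

A rank-${\bf r}$ Tucker tensor, ${\bf r}=(r_1,\dots,r_d)$, has the form
${\bf B}\times_1T^{(1)}\cdots\times_dT^{(d)}$, with core
${\bf B}\in\mathbb R^{r_1\times\cdots\times r_d}$ and side matrices
$T^{(\ell)}\in\mathbb R^{n_\ell\times r_\ell}$. It is called orthogonal if each side
matrix has orthonormal columns. A rank-$R$ canonical tensor
$\sum_{q=1}^R{\bf p}_q^{(1)}\otimes\cdots\otimes{\bf p}_q^{(d)}$ is the special case
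with the unit diagonal core and
$T^{(\ell)}=[{\bf p}_1^{(\ell)},\dots,{\bf p}_R^{(\ell)}]$. Ranks always refer to the
given representation, which need not be minimal.

\section{Assembled sums on a rectangular lattice}

\subsection{Grid-based setting}

Consider $L^3$ unit cells of width $b=nh$, where $h$ is the mesh size and, as in
\cite{KK}, $L$ is even. Put $N=nL$ and ${\cal K}=\{-L/2,\dots,L/2-1\}$. The lattice
potential generated by a kernel $p$ is
\[
 v(x)=\sum_{{\bf k}\in{\cal K}^3}p(\|x-b{\bf k}\|),\qquad x\in[-bL/2,bL/2]^3 .
\]
For a locally integrable kernel, the projected tensor
${\bf V}\in\mathbb R^{N\times N\times N}$ consists of the integrals of $v$ over the
grid cubes of side $h$. Likewise, let
$\widetilde{\bf P}\in\mathbb R^{2N\times2N\times2N}$ be the projected tensor of
$p(\|x\|)$ on the doubled box $[-bL,bL]^3$.

Translation by $-bk$ maps the $i$-th grid interval of $[-bL/2,bL/2]$ onto the
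interval number $i+N/2-nk$ of $[-bL,bL]$. Accordingly, define the
shift-and-windowing matrices $W_k\in\mathbb R^{N\times2N}$ by
\[
 (W_k{\bf u})_i=u_{i+N/2-nk},\qquad 1\le i\le N,\quad k\in{\cal K},
\]
and the lattice sum of any ${\bf X}\in\mathbb R^{2N\times2N\times2N}$ by
\begin{equation}\label{eq:latsum}
 {\cal L}({\bf X})=\sum_{{\bf k}\in{\cal K}^3}
 {\bf X}\times_1W_{k_1}\times_2W_{k_2}\times_3W_{k_3}.
\end{equation}
A change of variables in the integrals gives ${\bf V}={\cal L}(\widetilde{\bf P})$.
The method replaces $\widetilde{\bf P}$ by a given low-rank reference tensor
${\bf X}$. If their entries differ by at most $\delta$, then by \eqref{eq:latsum}
the entries of ${\bf V}$ and ${\cal L}({\bf X})$ differ by at most $L^3\delta$.
The kernel plays no further role.

\subsection{Rank and cost of the assembled sum}

The next statement contains Theorem~3.2 of \cite{KK}.

\begin{theorem}\label{thm:lattice}
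Let $W=\sum_{k\in{\cal K}}W_k$ and ${\bf X}\in\mathbb R^{2N\times2N\times2N}$.

{\rm(A)} If
${\bf X}=\sum_{q=1}^R{\bf p}_q^{(1)}\otimes{\bf p}_q^{(2)}\otimes{\bf p}_q^{(3)}$,
then its lattice sum is the rank-$R$ canonical tensor
\[
 {\cal L}({\bf X})=\sum_{q=1}^R
 W{\bf p}_q^{(1)}\otimes W{\bf p}_q^{(2)}\otimes W{\bf p}_q^{(3)} .
\]
It is stored in $3RN$ numbers and computed in at most $9RN$ arithmetic operations.

{\rm(B)} If ${\bf X}={\bf B}\times_1T^{(1)}\times_2T^{(2)}\times_3T^{(3)}$ has rank
${\bf r}$, then its lattice sum is the rank-${\bf r}$ Tucker tensor
\[
 {\cal L}({\bf X})={\bf B}\times_1(WT^{(1)})\times_2(WT^{(2)})\times_3(WT^{(3)}).
\]
The core is unchanged. With $r=\max_\ell r_\ell$, the side matrices are stored in at
most $3rN$ numbers and computed in at most $9rN$ arithmetic operations.
\end{theorem}

\begin{proof}
By the distributive law, \eqref{eq:latsum} equals
${\bf X}\times_1W\times_2W\times_3W$. Now \eqref{eq:assoc} gives the formula in (B),
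and (A) is the case of a diagonal core. The storage bounds are read off from the
formulas.

It remains to compute ${\bf w}=W{\bf u}$ for each directional vector ${\bf u}$.
Substituting $j=L/2-k$, we get $w_i=\sum_{j=1}^Lu_{i+jn}$, and hence
\begin{equation}\label{eq:running}
 w_{i+n}=w_i-u_{i+n}+u_{i+n+N},\qquad 1\le i\le N-n .
\end{equation}
Summing the first $n$ entries directly and using \eqref{eq:running} for the others
takes $n(L-1)+2(N-n)<3N$ operations.
\end{proof}

\begin{remark}
The costs $O(RLN)$ and $O(rLN)$ stated in \cite{KK} follow without
\eqref{eq:running}, by summing every $w_i$ directly. Since $N=nL$, they are
quadratic in $L$ for fixed $n$ and fixed ranks. The costs in
Theorem~\ref{thm:lattice} are then linear in $L$.
\end{remark}

\section{Rank reduction for lattices with defects}

\subsection{Problem setting}

The potential of a lattice with $S$ defects is represented by
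\begin{equation}\label{eq:sum}
 \widehat{\bf U}=\sum_{s=0}^S{\bf U}_s\in\mathbb R^{n_1\times\cdots\times n_d},\qquad
 {\bf U}_s={\bf B}_s\times_1U_s^{(1)}\cdots\times_dU_s^{(d)},
\end{equation}
where ${\bf U}_0$ is the sum over the perfect lattice and
${\bf U}_1,\dots,{\bf U}_S$ are the corrections. In what follows, $d$ is arbitrary
and the ${\bf U}_s$ are any \emph{orthogonal} Tucker tensors, possibly of different
ranks. Orthogonality is also the standing assumption in \cite[\S4.1]{KK}. By
\eqref{eq:assoc}, it can always be arranged by QR factorization of the side
matrices, the triangular factors being moved into the cores. Set
\[
 |\widehat{\bf B}|^2=\sum_{s=0}^S\|{\bf B}_s\|^2,\qquad
 \widehat U^{(\ell)}=[U_0^{(\ell)},\dots,U_S^{(\ell)}],\quad \ell=1,\dots,d .
\]
Let $\sigma_{\ell,1}\ge\sigma_{\ell,2}\ge\cdots$ be the singular values of
$\widehat U^{(\ell)}$, continued by zeros. Let
${\bf z}_1^{(\ell)},\dots,{\bf z}_{n_\ell}^{(\ell)}$ be a corresponding orthonormal
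basis of $\mathbb R^{n_\ell}$ consisting of left singular vectors.

\begin{definition}[\cite{KK-multigrid,KK}]
Given ${\bf r}$ with $r_\ell\le n_\ell$, let $\Pi_\ell$ be the orthogonal projector
onto the span of ${\bf z}_1^{(\ell)},\dots,{\bf z}_{r_\ell}^{(\ell)}$. The generalized
RHOSVD approximation of \eqref{eq:sum} is the rank-${\bf r}$ Tucker tensor
\[
 {\bf U}^0_{({\bf r})}=\widehat{\bf U}\times_1\Pi_1\cdots\times_d\Pi_d .
\]
\end{definition}

Multiplication by $I-\Pi_\ell$ deletes the first $r_\ell$ terms in the SVD of
$\widehat U^{(\ell)}$, so that
\begin{equation}\label{eq:svd}
 \|(I-\Pi_\ell)\widehat U^{(\ell)}\|_2=\sigma_{\ell,r_\ell+1}.
\end{equation}

\subsection{Error bound for a sum of Tucker tensors}

\begin{theorem}\label{thm:main}
Let \eqref{eq:sum} be a sum of orthogonal Tucker tensors, and put
\[
 \rho=\Big(\sum_{\ell=1}^d\sigma_{\ell,r_\ell+1}^2\Big)^{1/2},\qquad
 \tau=\sum_{\ell=1}^d\Big(\sum_{k>r_\ell}\sigma_{\ell,k}^2\Big)^{1/2}.
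\]

{\rm(a)} The generalized RHOSVD approximation satisfies
\begin{equation}\label{eq:abs}
 \|\widehat{\bf U}-{\bf U}^0_{({\bf r})}\|
 \le|\widehat{\bf B}|\,\rho\le|\widehat{\bf B}|\,\tau .
\end{equation}

{\rm(b)} If the stability condition $|\widehat{\bf B}|^2\le C\|\widehat{\bf U}\|^2$
holds, then
\[
 \|\widehat{\bf U}-{\bf U}^0_{({\bf r})}\|
 \le\sqrt C\,\|\widehat{\bf U}\|\,\rho\le\sqrt C\,\|\widehat{\bf U}\|\,\tau .
\]
\end{theorem}

\begin{proof}
Fix $\ell$. Let ${\bf G}_s$ be the core ${\bf B}_s$ multiplied by all its side
matrices except the $\ell$-th. Then ${\bf U}_s={\bf G}_s\times_\ell U_s^{(\ell)}$,
and $\|{\bf G}_s\|=\|{\bf B}_s\|$ by \eqref{eq:iso}. All ${\bf G}_s$ have size $n_m$
in each mode $m\ne\ell$, so they can be concatenated along mode $\ell$ into one
tensor ${\bf G}$. Block multiplication gives
\begin{equation}\label{eq:factor}
 \widehat{\bf U}={\bf G}\times_\ell\widehat U^{(\ell)},\qquad\text{where}\quad
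 \|{\bf G}\|=|\widehat{\bf B}| .
\end{equation}
Hence, by \eqref{eq:assoc}, \eqref{eq:norm} and \eqref{eq:svd},
\[
 \|\widehat{\bf U}\times_\ell(I-\Pi_\ell)\|
 =\big\|{\bf G}\times_\ell\big((I-\Pi_\ell)\widehat U^{(\ell)}\big)\big\|
 \le\sigma_{\ell,r_\ell+1}\,|\widehat{\bf B}| .
\]

Now expand $\widehat{\bf U}$ in the orthonormal basis
${\bf z}^{(1)}_{k_1}\otimes\cdots\otimes{\bf z}^{(d)}_{k_d}$. The tensor
$\widehat{\bf U}\times_\ell(I-\Pi_\ell)$ consists of the terms with $k_\ell>r_\ell$,
and the error consists of the terms with $k_\ell>r_\ell$ for at least one $\ell$.
Therefore
\[
 \|\widehat{\bf U}-{\bf U}^0_{({\bf r})}\|^2
 \le\sum_{\ell=1}^d\|\widehat{\bf U}\times_\ell(I-\Pi_\ell)\|^2
 \le|\widehat{\bf B}|^2\rho^2 .
\]
Since $\rho\le\sum_\ell\sigma_{\ell,r_\ell+1}\le\tau$, this proves (a). Inserting
$|\widehat{\bf B}|\le\sqrt C\,\|\widehat{\bf U}\|$ gives (b).
\end{proof}

The bounds with $\tau$ are Theorem~4.3 of \cite{KK}. There the letter $C$ stands in
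both the hypothesis and the conclusion of (b). For $C\ge1$ that form follows
literally, since $\sqrt C\le C$. For $C<1$ the letter must be read as a generic
constant, as the Appendix shows.

\begin{remark}
The usual representation of \eqref{eq:sum} has a block-diagonal core of norm
$|\widehat{\bf B}|$ and the side matrices
$\widehat U^{(1)},\dots,\widehat U^{(d)}$. Applying \eqref{eq:norm} to it in every
mode would bring in the extra factor $\prod_{m\ne\ell}\|\widehat U^{(m)}\|_2$, which
can be as large as $(S+1)^{(d-1)/2}$. In \eqref{eq:factor} the summands are kept in
disjoint blocks along mode $\ell$, so the other modes do not change the norm.
\end{remark}

\begin{remark}
Suppose the ranks are chosen by discarding only singular values that do not exceed
a threshold $\varepsilon$. Under the stability condition, the error is then at most
$\sqrt{Cd}\,\varepsilon\,\|\widehat{\bf U}\|$, however many singular values are
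discarded.
\end{remark}

\subsection{The case of canonical tensors}

The canonical estimates \cite[Theorem~2.3]{KK-RHOSVD} and \cite[Lemma~4.2]{KK} are
now a special case, again in a stronger form.

\begin{corollary}
Let
${\bf A}=\sum_{\nu=1}^R\xi_\nu\,{\bf a}_\nu^{(1)}\otimes\cdots\otimes{\bf a}_\nu^{(d)}$
with unit vectors ${\bf a}_\nu^{(\ell)}$. Form the RHOSVD approximation
${\bf A}^0_{({\bf r})}$ and the number $\rho$ from the side matrices
$[{\bf a}_1^{(\ell)},\dots,{\bf a}_R^{(\ell)}]$. Then
\[
 \|{\bf A}-{\bf A}^0_{({\bf r})}\|\le\Big(\sum_{\nu=1}^R\xi_\nu^2\Big)^{1/2}\rho .
\]
If $\sum_\nu\xi_\nu^2\le C\|{\bf A}\|^2$, the error is at most
$\sqrt C\,\|{\bf A}\|\,\rho$.
\end{corollary}

\begin{proof}
Each term is an orthogonal Tucker tensor of rank $(1,\dots,1)$ with core $\xi_\nu$.
Apply Theorem~\ref{thm:main}.
\end{proof}

\section{Conclusions}

Both theorems of \cite{KK} come down to moving a matrix onto a side matrix by
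\eqref{eq:assoc}. On the perfect lattice this matrix is the sum of the
one-dimensional shifts. The core is untouched, and uniform spacing allows each
directional vector to be assembled in $O(N)$ operations. For a sum of orthogonal
Tucker tensors it is the projector onto the discarded singular vectors. The
factorization \eqref{eq:factor} then bounds the RHOSVD error by one singular value
per mode. As in \cite{KK}, the low-rank reference tensor is taken as given, and
the stability condition is a hypothesis of the relative bound.

\section{Appendix: On the constants in the error bound}

\emph{The first inequality in \eqref{eq:abs} has the best constant for every $d$.}
For $0<\theta<\pi/4$ put ${\bf u}_\pm=(\cos\theta,\pm\sin\theta)^T$, and take
\[
 \widehat{\bf U}={\bf u}_+^{\otimes d}-{\bf u}_-^{\otimes d},\qquad
 {\bf r}=(1,\dots,1).
\]
Such differences of nearly parallel rank-one tensors are familiar from the
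ill-posedness of canonical approximation \cite{dSL}. Here $|\widehat{\bf B}|^2=2$,
and $\widehat U^{(\ell)}=[{\bf u}_+,{\bf u}_-]$ satisfies
\[
 \widehat U^{(\ell)}(\widehat U^{(\ell)})^T
 =\operatorname{diag}(2\cos^2\theta,\,2\sin^2\theta).
\]
Thus $\Pi_\ell$ projects onto the first coordinate, and $\sigma_{\ell,2}^2=1-c$ with
$c=\cos2\theta=\langle{\bf u}_+,{\bf u}_-\rangle$. Since
$\Pi_\ell{\bf u}_+=\Pi_\ell{\bf u}_-$, we have ${\bf U}^0_{({\bf r})}=0$, and
\[
 \frac{\|\widehat{\bf U}-{\bf U}^0_{({\bf r})}\|^2}{|\widehat{\bf B}|^2\rho^2}
 =\frac{2(1-c^d)}{2d(1-c)}\longrightarrow1\qquad(\theta\to0).
\]

\emph{The stability condition cannot be omitted.}
In the same example the relative error equals $1$, while $\rho$ and $\tau$ tend to
zero.

\emph{For $C<1$, the factor $\sqrt C$ cannot in general be replaced by $C$.}
Fix $\theta$ and repeat each summand $m$ times. The projectors do not change, the
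singular values are multiplied by $\sqrt m$, and both $\widehat{\bf U}$ and the
error are multiplied by $m$. The least admissible $C$ is divided by $m$. Hence
$C\|\widehat{\bf U}\|\tau$ grows only like $\sqrt m$, and for large $m$ it is smaller
than the error.

\end{document}
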